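\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the limits of the equivalence between processor sharing and
random order service under stationary arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a single server queue with load $\rho<1$ and i.i.d.\ exponential
service requirements. For Poisson arrivals, Avrachenkov and Bodas showed that
the waiting time tail under multiclass random order service is $\rho$ times the
sojourn time tail under multiclass processor sharing. We study what remains of
this identity for arbitrary stationary ergodic arrivals, batches allowed.
For one class, under ordinary processor sharing and random order service, the
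ratio of the two tails always lies between a positive constant $c(\rho)$ and
$1$. The best constant is $\rho^{(1+o(1))/\rho}$ as $\rho\to0$. For two classes
there is no such constant: at every load, a class can have an exponentially
bounded waiting time tail under discriminatory random order service and an
arbitrarily heavy integrable sojourn time tail under discriminatory processor
sharing. For customers who find the server busy, however, the two tails never
differ by more than a logarithmic factor. Our bound on this factor is the best
possible for both discriminatory and generalized processor sharing.
\end{abstract}

\section{Introduction}

Consider a server that is shared by several classes of customers. It can divide
its capacity among them, as in processor sharing (PS), discriminatory processor
sharing (DPS) and generalized processor sharing (GPS). It can also serve them
one at a time and use the same shares as the probabilities in a lottery for the
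next service. This gives random order service (ROS), discriminatory random
order service (DROS) and a randomized form of weighted fair queueing (WFQ).

With exponential service requirements the two mechanisms are closely related.
For one class and renewal arrivals, the PS sojourn time $S$ and the ROS waiting
time $W$ satisfy $P(W>t)=P(W>0)P(S>t)$. This was observed by Cohen \cite{Cohen}
and explained through a coupling by Borst, Boxma, Morrison and N\'u\~nez Queija
\cite{Borst}. Avrachenkov and Bodas \cite{AB} introduced two families of
multiclass policies, MPS and MROS, which contain all the policies above. For
Poisson arrivals they proved that every class $i$ satisfies
\begin{equation}\label{eq:AB}
P(W_i>t)=\rho\,P(S_i>t),
\end{equation}
and they asked whether the equivalence extends to renewal arrivals.

Both proofs rest on an exact relation between the states that arrivals see in
the two systems. For general arrivals, sample path comparisons are known between
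other pairs of policies. See Parekh and Gallager \cite{PG} for GPS and its
deterministic packet version, and Brandt and Brandt \cite{BB} for PS and FCFS.
We know of no earlier bound on how badly \eqref{eq:AB} can fail. We obtain the
following three results.
\begin{itemize}
\item For a single class under PS and ROS, the equivalence survives up to a
constant that depends only on the load, whatever the stationary input. In light
traffic the factor $\rho$ has to be replaced by $\rho^{(1+o(1))/\rho}$, and a
periodic input shows that this is sharp (Theorem~\ref{th:one}).
\item For all MPS and MROS policies, the sojourn time tail of a customer who
finds the server busy lies between its waiting time tail $w$ and
$w(1+\theta\log(1/w))$. The coefficient $\theta\le1$ is explicit, and the upper
bound cannot be lowered for PS, DPS or GPS (Theorem~\ref{th:log}).
\item For DPS and DROS with two classes, at every load, the logarithm is attained
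as $t\to\infty$ by a single input. Without the conditioning on a busy server,
one tail can be heavy and the other light (Theorem~\ref{th:two}).
\end{itemize}

\textit{Organization:} Section~\ref{sec:pol} recalls the policies and runs them
on a common clock. Section~\ref{sec:one} treats a single class and
Section~\ref{sec:multi} treats several classes. Section~\ref{sec:disc} lists
what is left open.

\textit{Notation:} There are $N$ classes, with weights $p_1,\dots,p_N>0$.
Customer $k\in\mathbb Z$ has class $C_k$ and arrives at time $T_k$, where $T_0=0$
and $D_k=T_{k+1}-T_k\ge0$. Simultaneous arrivals enter in the order of their
indices. We put $\Phi(z)=z+z\log(1/z)$, which increases from $0$ to $1$ on
$(0,1]$. We write $X_u$ for a Poisson variable with mean $u$. For $0<z\le1$,
\begin{equation}\label{eq:ch}
E z^{X_u}=e^{-(1-z)u},\qquad P(X_u\le m)\le z^{-m}e^{-(1-z)u},
\end{equation}
and in particular $P(X_u\le zu)\le e^{-(1-\Phi(z))u}$.

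\textit{Assumptions:} An \emph{input of load $\rho$} is a stationary ergodic
sequence $(D_k,C_k)_{k\in\mathbb Z}$ with $ED_0=1/\rho$, where $0<\rho<1$. The
service requirements are i.i.d.\ exponential and independent of the input. Their
mean is the unit of time.

\section{The scheduling policies on a common clock}\label{sec:pol}

Fix $\bar\alpha=(\alpha_1,\dots,\alpha_N)$ with $\alpha_j\in\{1,2,\dots,\infty\}$.
Let $U$ be a finite nonempty set of customers, $n_j$ of them of class $j$. The
earliest $\beta_j=\min(n_j,\alpha_j)$ members of class $j$ are \emph{eligible}.
Put
\[
\pi_U(k)=\frac{p_{C_k}}{\sum_j p_j\beta_j}\quad\text{if $k$ is eligible},
\qquad \pi_U(k)=0\quad\text{otherwise}.
\]
Under MPS$(\bar\alpha)$, customer $k$ is served at rate $\pi_U(k)$ when $U$ is
the set of customers present. Under MROS$(\bar\alpha)$, service is not
interrupted, and at a completion customer $k$ is selected with probability
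$\pi_U(k)$, where $U$ is the set of waiting customers. If all $\alpha_j=\infty$
we get DPS and DROS, which for $N=1$ are PS and ROS. If all $\alpha_j=1$ we get
GPS and WFQ.

We drive both systems by one Poisson process of rate $1$, independent of the
input, whose points we call \emph{ticks}. Each tick causes one departure from a
nonempty system. In steady state, customer $k$ therefore finds the same number
of customers in the two systems, namely
\begin{equation}\label{eq:Q}
Q_k=\max_{j\le k}\bigl\{k-j-\#\{\text{ticks in }(T_j,T_k]\}\bigr\}.
\end{equation}
This is the construction of Loynes \cite{Loynes}. The maximum is attained because
$\rho<1$. A maximizing $j$ has $Q_j=0$, and both systems are run from its arrival.

Let $S$ be the sojourn time of customer $0$ under MPS and $W$ its waiting time
under MROS. We write $S_i,W_i$ for these variables given $C_0=i$, and
$S_i^+,W_i^+$ for these variables given $C_0=i$ and $Q_0\ge1$. Only classes with
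$P(C_0=i)>0$ are considered.

\begin{remark}\label{rem:same}
As long as it is nonempty, the waiting room of the MROS system evolves by the
same rule as the whole MPS system. Arrivals are added to the current set $U$,
and a tick removes $k$ with probability $\pi_U(k)$. This is the observation
behind the couplings of \cite{Borst,AB}. It holds for every arrival sequence.
\end{remark}

\section{Comparing the sojourn and waiting time tails for a single class}
\label{sec:one}

In this section $N=1$ and $\alpha_1=\infty$. Define
\[
c(\rho)=\inf\frac{P(W>t)}{P(S>t)},
\]
where the infimum is over all inputs of load $\rho$ and all $t\ge0$. For a
renewal input the ratio is $P(W>0)$, which is at least $Ee^{-D_0}\ge e^{-1/\rho}$.
The next theorem shows that in light traffic dependence can make the ratio much
smaller than this, but that it can never drive the ratio to zero.

\begin{theorem}\label{th:one}
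For a single class under PS and ROS, $c(\rho)>0$ for every $\rho\in(0,1)$, and
every input of load $\rho$ satisfies
\[
c(\rho)\,P(S>t)\le P(W>t)\le P(S>t),\qquad t\ge0.
\]
Moreover,
\[
\log\frac1{c(\rho)}\sim\frac1\rho\log\frac1\rho\qquad\text{as }\rho\to0.
\]
\end{theorem}

\begin{proof}
Fix the arrival sequence. Suppose that a PS system holds $n\ge1$ customers just
after the arrival of customer $k$, with customers $k+1,k+2,\dots$ still to come.
For $v\ge T_k$, let $h_k(n,v)$ be the probability that a given one of the $n$ is
still present at time $v$. Put $h_k(n,v)=0$ for $n\le0$. Given the ticks
$\tau_1<\dots<\tau_m$ in $(T_k,v]$, this customer survives with probability
\begin{equation}\label{eq:prod}
\prod_{r=1}^m\omega\bigl(n-r+1+\#\{l>k:T_l<\tau_r\}\bigr),
\qquad \omega(j)=1-\frac1{\max(j,1)}.
\end{equation}
The product is nondecreasing in $n$ and in each $\tau_r$. By
Remark~\ref{rem:same}, the probabilities that the waiting time and the sojourn
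time of customer $k$ exceed $t$, given the arrivals, are
\[
x_k=E\,h_k(Q_k,T_k+t),\qquad y_k=E\,h_k(Q_k+1,T_k+t),
\]
where only $Q_k$ is averaged. Averaging $x_k$ and $y_k$ over the input gives
$P(W>t)$ and $P(S>t)$, for every $k$. Since $x_k\le y_k$, we have
$P(W>t)\le P(S>t)$.

We need three estimates, which are proved in Lemmas~\ref{lem:ratio}--\ref{lem:base}
below. The first says that one more customer matters little if later arrivals
keep the queue supplied. For $0<\delta\le1$, put $R=20/\delta$ and
\begin{equation}\label{eq:ell}
\ell_k(v)=\max_{l>k}\bigl\{\delta(T_l\wedge v-T_k)-(l-k-1)\bigr\}\ge0 .
\end{equation}
Then
\begin{equation}\label{eq:ratio}
h_k(n+1,v)\le R\,h_k(n,v)\qquad\text{whenever } n\ge\max\{1,\ell_k(v)-1\}.
\end{equation}
The second bounds the effect of moving the deadline. For $0<\varepsilon<1$ and
$0\le s<t$,
\begin{equation}\label{eq:shift}
h_j(1,T_j+t-s)\le e^{(1-\varepsilon)s}\bigl(h_j(1,T_j+t)+B\bigr),
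\qquad B:=e^{-(1-\Phi(\varepsilon))t}.
\end{equation}
The third will absorb the error term $B$. For $0<a<\rho$ with $a\le1/2$,
\begin{equation}\label{eq:base}
P(W>t)\ge 2a\Bigl(1-\frac a\rho\Bigr)e^{-2/a}
\exp\Bigl\{-\Bigl(1-a\log\frac1{2a}\Bigr)t\Bigr\}.
\end{equation}

\medskip\noindent\textit{Step 1: charging a long sojourn to later customers.}
The ratio $y_k/x_k$ of an individual customer can be arbitrarily large, so we
compare $y_k$ with the waiting times of its successors as well. Put
$\kappa=\delta\log R+1/R$ and $\varepsilon=\kappa+\delta$, and take $\delta$ so
small that $\varepsilon<1$. We claim that for all $n\ge0$, with $v=T_k+t$,
\begin{equation}\label{eq:charge}
h_k(n+1,v)\le R\,h_k(n,v)+R^2B+R^2e^{1/\delta}\sum_{j\ge k+2}e^{-(j-k-2)}x_j .
\end{equation}
If $n>\ell_k(v)$, this follows from \eqref{eq:ratio}. Suppose that
$n\le\ell_k(v)$. Choose $j\ge k+2$ so that the maximum in \eqref{eq:ell} is
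attained at $l=j-1$, and put $s=T_j\wedge v-T_k$. Then
\begin{equation}\label{eq:few}
n+j-k\le\delta s+2 .
\end{equation}

If $T_j\ge v$, then $s=t$, and at most $n+j-k$ customers, the initial ones
included, are available before time $v$. Survival requires at most $\delta t+1$
ticks. By \eqref{eq:ch} with $z=1/R$, this has probability at most
$Re^{-(1-\kappa)t}\le R^2B$.

If $T_j<v$, the choice of $j$ gives $\delta(T_l\wedge v-T_{j-1})\le l-j+1$ for
all $l\ge j$. Hence $D_{j-1}\le1/\delta$ and $\ell_j(v)\le2$. By
\eqref{eq:ratio}, $h_j(m,v)\le R^{m-1}h_j(1,v)$ for every integer $m$. If the
given customer survives until $T_j$, then $n+1+j-k-X_s$ customers are present
after arrival $j$, where $X_s$ counts the ticks in $(T_k,T_j]$. Using
\eqref{eq:few}, \eqref{eq:ch} and then \eqref{eq:shift}, we get
\[
h_k(n+1,v)\le E\bigl[R^{\,n+j-k-X_s}\bigr]h_j(1,v)
\le R^2e^{-(1-\kappa)s}h_j(1,v)
\le R^2e^{-\delta s}\bigl(h_j(1,T_j+t)+B\bigr).
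\]
Here $\delta s\ge j-k-2$ by \eqref{eq:few}. Also, $Q_j\ge1$ if there is no tick
in $(T_{j-1},T_j]$, so $x_j\ge e^{-1/\delta}h_j(1,T_j+t)$. This proves
\eqref{eq:charge}.

\medskip\noindent\textit{Step 2: the lower bound on $c(\rho)$.}
Put $n=Q_k$ in \eqref{eq:charge}, and average over $Q_k$ and the input. By
stationarity,
\[
P(S>t)\le\bigl(R+2R^2e^{1/\delta}\bigr)P(W>t)+R^2B .
\]
Together with \eqref{eq:base}, this gives
\begin{equation}\label{eq:const}
\frac1{c(\rho)}\le R^2\Bigl(3e^{1/\delta}+\frac{e^{2/a}}{2a(1-a/\rho)}\Bigr)
\qquad\text{provided that }\ \Phi(\varepsilon)\le a\log\frac1{2a}.
\end{equation}
For any $\rho$, the proviso holds with $a=\rho/2$ and $\delta$ small enough.
Thus $c(\rho)>0$.

Now write $L=\log(1/\rho)$, fix $\eta\in(0,1)$, and take $a=\eta\rho$ and
$\delta=\eta^2\rho/L$. As $\rho\to0$ we have $\varepsilon\sim\eta^2\rho$. Hence
$\Phi(\varepsilon)\sim\eta^2\rho L$, while $a\log(1/(2a))\sim\eta\rho L$. So
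\eqref{eq:const} applies for small $\rho$ and yields
\begin{equation}\label{eq:limsup}
\limsup_{\rho\to0}\ \frac\rho L\log\frac1{c(\rho)}\le\eta^{-2}.
\end{equation}

\medskip\noindent\textit{Step 3: a matching input.}
We let a train of widely spaced customers precede a large batch. The customers
in the train will almost never wait, and yet they will account for almost all
long sojourns.

Fix $\eta\in(0,1)$ and put $d=\eta^2L/\rho$. In this step we use
\eqref{eq:ratio} with $\delta=1/d$ and $R=20d$. For $d>1$, let $\sigma\in(0,1)$
solve $\sigma=e^{-d(1-\sigma)}$, so that $\log\sigma\sim-d$ as $\rho\to0$. Take
$\rho$ so small that
\begin{equation}\label{eq:small}
1\le\eta L<\log(d/2),\qquad \Phi(\rho)<1-\eta,\qquad \sigma R\le1/2 .
\end{equation}
With $\rho$ fixed, we let an integer $K$ tend to infinity and set
\[
n=\lceil\sqrt K\rceil,\qquad t=\eta K/\rho,\qquad \Pi=(n+K)/\rho .
\]
The input has period $\Pi$. In each period, $n$ single customers arrive at the
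offsets $-nd,\dots,-2d,-d$, and a batch of $K$ customers arrives at offset $0$.
Customer $0$ is uniform among the $n+K$ customers of a period. This is an input
of load $\rho$. Note that $t/d\le K$. For large $K$ we also have $t+nd<\Pi$, so
later periods do not affect $x_k$ or $y_k$.

By \eqref{eq:Q}, a period begins with a nonempty system only if, for some
$r\ge1$, the preceding interval of length $r\Pi-nd$ contains at most $r\rho\Pi$
ticks. By \eqref{eq:ch} with $z=\rho$, and by \eqref{eq:small}, this has
probability at most
\[
e^{nd}\sum_{r\ge1}e^{-(1-\Phi(\rho))r\Pi}=o(e^{-t}).
\]
Since $P(S>t)\ge e^{-t}$, we may compute the $x_k$ and $y_k$ as if the period
began with an empty system. This changes the ratio of the tails by $o(1)$. The
number $Q$ found by a single customer, or by the batch, is then stochastically
smaller than the number found in a stationary D/M/1 queue with spacing $d$. The
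latter is geometric, and so $P(Q\ge m)\le\sigma^m$.

A single customer $k$ has $\ell_k(T_k+t)\le1$, because $t/d\le K$. By
\eqref{eq:ratio},
\begin{equation}\label{eq:single}
x_k\le\sum_{m\ge1}\sigma^mR^{m-1}h_k(1,T_k+t)\le2\sigma y_k .
\end{equation}
Let $\bar h(m,u)=E(m-X_u)^+/m$ be the probability that a given one of $m$
customers survives for time $u$ when nobody arrives. The last customer $k$ of the
batch has $\ell_k(T_k+t)=t/d\le K$, so \eqref{eq:ratio} gives
$\bar h(K+m,t)\le R^m\bar h(K,t)$. Hence every member $k$ of the batch satisfies
\begin{equation}\label{eq:batch}
x_k\le E\,\bar h(K+Q,t)\le2\bar h(K,t).
\end{equation}

Let $y_*$ be the value of $y_k$ for the first single customer. Require that the
first gap of length $d$ contain no tick, and that each of the next $n-1$ gaps
contain exactly one tick, which removes the other customer present. This shows
that
\[
y_*\ge e^{-nd}(d/2)^{n-1}\,\bar h(K,t-nd).
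\]
Now $e^u\bar h(K,u)$ is a polynomial in $u$ of degree less than $K$ with
nonnegative coefficients. Since $Kd/t=\eta L$, it follows that
\[
\frac{y_*}{\bar h(K,t)}\ge\Bigl(\frac d2\Bigr)^{n-1}\Bigl(1-\frac{nd}t\Bigr)^K
=\exp\Bigl\{n\Bigl(\log\frac d2-\eta L+o(1)\Bigr)\Bigr\}.
\]
By \eqref{eq:small}, this grows faster than $K$. Summing \eqref{eq:single} and
\eqref{eq:batch} over a period, we obtain
$\sum x_k\le(2\sigma+o(1))\sum y_k$. Therefore $c(\rho)\le2\sigma$, and
\[
\liminf_{\rho\to0}\ \frac\rho L\log\frac1{c(\rho)}\ge\eta^2 .
\]
Letting $\eta\to1$ here and in \eqref{eq:limsup} proves the theorem, subject to
the three lemmas that follow.
\end{proof}

\begin{lemma}\label{lem:ratio}
Inequality \eqref{eq:ratio} holds for every arrival sequence with $T_l\to\infty$.
\end{lemma}

\begin{proof}
Let $\psi(z)=1+1/z$ for $z\ge1$ and $\psi(z)=3-z$ for $z\le1$. Then $\psi\ge1$,
and
\begin{equation}\label{eq:psi}
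-\psi'(z)=(z\vee1)^{-2},\qquad 0\le\psi(z-1)-\psi(z)\le4(z\vee1)^{-2}.
\end{equation}
Fix $v$. Since $\psi(-1)=4$, it is enough to prove that
\begin{equation}\label{eq:ind}
\frac{h_k(n+1,v)}{h_k(n,v)}\le\frac5\delta\,\psi\bigl(n-\ell_k(v)\bigr),
\qquad n\ge1 .
\end{equation}
We use backward induction on $k$.

For $s\in I:=[T_k,T_{k+1}\wedge v]$, let $f_n(s)>0$ be the probability that a
given one of $n$ customers present at time $s$ survives until $v$, when customers
$k+1,k+2,\dots$ are still to come. Thus $f_n(T_k)=h_k(n,v)$. The backward
equation is $-f_n'=(1-1/n)f_{n-1}-f_n$. Hence $r_n=f_{n+1}/f_n$ satisfies
\[
-r_n'=\frac n{n+1}-\frac{n-1}n\,\frac{r_n}{r_{n-1}},
\]
where the last term is absent for $n=1$. Put
$z_n(s)=n-\ell_k(v)+\delta(s-T_k)$ and $F_n=(5/\delta)\psi(z_n)$. We have
$z_n\le n$ on $I$, so \eqref{eq:psi} gives
\[
\frac n{n+1}-\frac{n-1}n\,\frac{F_n}{F_{n-1}}
\le\frac1{n(n+1)}+\Bigl(1-\frac{F_n}{F_{n-1}}\Bigr)
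\le\frac5{(z_n\vee1)^2}=-F_n' .
\]

At the right endpoint of $I$ we have $r_n\le F_n$ for all $n$. Indeed, if
$T_{k+1}\ge v$, then $r_n=1$ there. Otherwise $f_n(T_{k+1})=h_{k+1}(n+1,v)$. The
claim then follows from \eqref{eq:ind} for $k+1$, because \eqref{eq:ell} implies
$\ell_k(v)\ge\delta D_k+\ell_{k+1}(v)-1$.

We now show that $r_n\le F_n$ on all of $I$, by induction on $n$. If $n=1$, or if
$r_{n-1}\le F_{n-1}$ on $I$, the last two displays give
\[
(r_n-F_n)'\ge\frac{n-1}{nF_{n-1}}\,(r_n-F_n).
\]
After multiplication by a positive integrating factor, $r_n-F_n$ is thus
nondecreasing. It is nonpositive at the right endpoint, and so on all of $I$.
Taking $s=T_k$ gives \eqref{eq:ind}.
\end{proof}

\begin{lemma}\label{lem:shift}
Inequality \eqref{eq:shift} holds for every arrival sequence with $T_l\to\infty$.
\end{lemma}

\begin{proof}
Conditioning on the number of ticks gives
\[
e^uh_j(1,T_j+u)=\sum_{m\ge0}\frac{u^m}{m!}\,q_m(u),
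\]
where $q_m(u)\le1$ is the mean of \eqref{eq:prod} when $m$ ticks are placed
independently and uniformly in $(T_j,T_j+u]$. Stretching this interval delays
every tick, so $q_m$ is nondecreasing. Take $u=t-s$. For $m>\varepsilon t$ we
have $(u/t)^m\le e^{-\varepsilon s}$, so these terms add up to at most
$e^{-\varepsilon s}e^th_j(1,T_j+t)$. The remaining terms add up to at most
$\varepsilon^{-\varepsilon t}e^{\varepsilon u}=e^{-\varepsilon s}e^tB$.
Multiplying by $e^{-u}$ gives \eqref{eq:shift}.
\end{proof}

\begin{lemma}\label{lem:base}
Inequality \eqref{eq:base} holds for every input of load $\rho$.
\end{lemma}

\begin{proof}
The maximal ergodic inequality states that
$P(\sup_{j\ge1}T_j/j>1/a)\le aED_0$. So with probability at least $1-a/\rho$ we
have $T_j\le j/a$ for all $j\ge1$. Fix such an arrival sequence and let
$m=\lfloor at\rfloor$. With probability $e^{-(m+2)/a}a^{-m}$, there is no tick in
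$(0,2/a]$ and there is exactly one in $((r+1)/a,(r+2)/a]$ for each $r=1,\dots,m$.

In this case customer $1$ has to wait. Customers $1,\dots,r+1$ arrive before the
$r$th tick. If customer $1$ is still waiting at that tick, at least one other
customer is therefore waiting too. So customer $1$ is passed over $m$ times with
probability at least $2^{-m}$, and it then waits beyond time $(m+2)/a>T_1+t$.
Finally, $e^{-(m+2)/a}(2a)^{-m}\ge e^{-t-2/a}(2a)^{1-at}$.
\end{proof}

\section{Comparing the sojourn and waiting time tails for several classes}
\label{sec:multi}

We return to general $N$, $\bar\alpha$ and weights. Let $p_{\max}=\max_jp_j$ and
\[
\theta_i=\frac{p_{\max}}{p_i+p_{\max}}\quad\text{if }\alpha_i=\infty,
\qquad\theta_i=1\quad\text{otherwise}.
\]
The coupling of \cite{Borst,AB} gives the MROS system one more customer than the
MPS system. Here the two systems hold equally many customers, and we follow the
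one MPS customer who has no partner in the waiting room.

\begin{theorem}\label{th:log}
For every input, every class $i$ and every $t\ge0$, with $w=P(W_i^+>t)$,
\begin{equation}\label{eq:log}
w\le P(S_i^+>t)\le w\Bigl(1+\theta_i\log\frac1w\Bigr).
\end{equation}
If $\alpha_i\in\{1,\infty\}$, the upper bound is the best possible over all
inputs and loads: every point $(w,\,w+\theta_iw\log(1/w))$ with $0<w\le1$ is a
limit of pairs $(P(W_i^+>t),P(S_i^+>t))$.
\end{theorem}

\begin{proof}
We couple the systems so that, whenever they are nonempty, the MROS waiting room
is a set $U$ and the MPS system holds $U\cup\{e\}$ for some $e\notin U$. We call
$e$ the \emph{spare}. An arrival to the empty systems becomes the spare, and any
other arrival joins $U$. A tick with $U=\emptyset$ empties both systems.

Adding $e$ to $U$ makes no member of $U$ newly eligible and does not decrease
$\sum_jp_j\beta_j$. Hence $\pi_{U\cup\{e\}}(k)\le\pi_U(k)$ for $k\in U$. At a tick
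with $U\ne\emptyset$, draw $k$ according to $\pi_U$ and remove it from $U$. With
probability $\pi_{U\cup\{e\}}(k)/\pi_U(k)$, computed before the removal, $k$ also
leaves the MPS system. Otherwise $e$ leaves the MPS system and $k$ becomes the
spare. Each system then has its correct transition probabilities.

From now on we condition on $C_0=i$ and $Q_0\ge1$, so customer $0$ joins $U$.
It cannot leave the MPS system before it leaves $U$. Thus $W\le S$, which is the
first inequality.

Let $(U_s,e_s)$ be the state at time $s$, and let $\mathcal F_s$ be generated by
the entire input and the history of the systems up to time $s$. While customer
$0$ is waiting, it becomes the spare at rate
\[
\Delta_s=\pi_{U_s}(0)-\pi_{U_s\cup\{e_s\}}(0).
\]
Just after such a transition, the MPS system holds exactly the set that was in
the waiting room just before it. By Remark~\ref{rem:same}, customer $0$ then
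stays in the MPS system until time $t$ with the same probability with which it
would have waited until $t$ had the tick not occurred. Therefore
\begin{equation}\label{eq:id}
P(W\le t<S)=E\int_0^t\mathbf 1_{\{W>s\}}\Delta_s\,P(W>t\mid\mathcal F_s)\,ds
=E\Bigl[\mathbf 1_{\{W>t\}}\int_0^t\Delta_s\,ds\Bigr].
\end{equation}

Next, $\Delta_s\le\theta_i\pi_{U_s}(0)$. This is trivial if $\theta_i=1$. If
$\alpha_i=\infty$, customer $0$ is always eligible, and the spare adds at most
$p_{\max}$ to a denominator that is at least $p_i$.

Let $H_s=\int_0^{s\wedge W}\pi_{U_u}(0)\,du$ be the accumulated hazard of $W$.
The process $\mathbf 1_{\{W>s\}}e^{H_s}$ is the usual exponential martingale, and
it is bounded on $[0,t]$. Hence $E[e^{H_t}\mid W>t]=1/w$, and Jensen's inequality
gives $E[H_t\mid W>t]\le\log(1/w)$. By \eqref{eq:id},
$P(W\le t<S)\le\theta_iw\log(1/w)$. This proves \eqref{eq:log}.

For sharpness, let customers arrive periodically in pairs, the second member of
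each pair being of class $i$. The first member is of class $i$ if $\alpha_i=1$,
and of a class with weight $p_{\max}$ if $\alpha_i=\infty$. As the period tends
to infinity, a pair finds the system empty with probability tending to $1$. The
second member then waits until the first tick under MROS. Under MPS it survives
the first tick with probability $\theta_i$ and never survives the second. Thus
$P(W_i^+>t)\to e^{-t}$ and $P(S_i^+>t)\to e^{-t}(1+\theta_it)$.
\end{proof}

The example just given has vanishing load and fixed $t$. Indeed, by
Theorem~\ref{th:one}, the ratio of the PS and ROS tails is bounded in $t$ for any
one input with a single class. We now show that a second class changes this.

\begin{theorem}\label{th:two}
Consider DPS and DROS with two classes. Fix any weights and any $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] There are $A,\gamma>0$, depending only on $\rho$, with the following
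property. For every positive integer random variable $K$ with finite mean, some
input of load $\rho$ satisfies
\[
P(W_1>t)\le Ae^{-\gamma t},\qquad
P(S_1>t)\ge\tfrac12e^{-p_1/p_2}P(K\ge4t),\qquad t\ge0 .
\]
\item[(b)] If $p_1\le p_2$, some input of load $\rho$ satisfies
\[
P(S_1^+>t)\sim\theta_1\,P(W_1^+>t)\log\frac1{P(W_1^+>t)}
\qquad\text{as }t\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both inputs are built from i.i.d.\ blocks of arrivals. Block $b$ has $M_b$
customers, exactly one of them of class $1$. Between the last arrival of block
$b$ and the first arrival of block $b+1$ there is a pause of length
\begin{equation}\label{eq:pause}
G_b=(1+g)M_b+gM_{b+1},
\end{equation}
where $g>0$. Since $EM_b<\infty$, we obtain a stationary ergodic sequence of
customers by choosing block $0$ with size bias and customer $0$ uniformly within
it. Given $C_0=1$, the blocks again have their original law.

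Let block $0$ begin at time $0$. Let $\mathcal E_t$ be the event that its first
customer finds the system empty and that $M_0>t/2$. Lemma~\ref{lem:block} below
shows that, conditionally on the input,
\begin{equation}\label{eq:block}
P\bigl(\{\text{the server is busy throughout }[0,t]\}\setminus\mathcal E_t\bigr)
\le Ae^{-\gamma t},
\end{equation}
where $A,\gamma>0$ depend only on $g$.

We also use the following bound. Suppose that a class $1$ customer shares the DPS
system, or the DROS waiting room, with at least $K\ge4t$ customers of class $2$.
By Markov's inequality, with probability at least $1/2$ there are at most $K/2$
ticks in the next $t$ time units. Each of them removes the class $1$ customer
with probability at most $p_1/(p_1+p_2K/2)$. So this customer remains for more
than $t$ time units with probability at least
\begin{equation}\label{eq:freeze}
\tfrac12\Bigl(1+\frac{2p_1}{p_2K}\Bigr)^{-K/2}\ge\tfrac12e^{-p_1/p_2}.
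\end{equation}

(a) A block consists of a class $1$ customer followed, at the same instant, by
$K$ customers of class $2$. The load is $1/(1+2g)$, and we choose $g$ to make it
$\rho$. The bound on $S_1$ follows from \eqref{eq:freeze}. If the class $1$
customer waits longer than $t$, then it found the system nonempty and the server
is busy throughout $[0,t]$. So the bound on $W_1$ follows from \eqref{eq:block}.

(b) Let $P(K=m)$ be proportional to $m^{-3}$ for $m\ge1$. A block begins with a
class $2$ customer followed, at the same instant, by the class $1$ customer. A
batch of $K$ customers of class $2$ arrives $g\log^2K$ time units later. The
inverse of the load is $1+2g+gE[\log^2K]/(EK+2)$, so we can again choose $g$ to
make the load $\rho$. The class $1$ customer always finds the server busy, so
$S_1^+=S_1$ and $W_1^+=W_1$.

Write $w=P(W_1>t)$ and $L_t=g\log^2t$. Consider the event that $K=\lceil4t\rceil$
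and that no tick occurs before the batch. Together with \eqref{eq:freeze}, it
gives
\[
w\ge e^{-(1+o(1))L_t}.
\]
By \eqref{eq:block}, the event $\mathcal E_t\cap\{W_1>t\}$ therefore has
probability $(1-o(1))w$. In particular $w\to0$. On this event the class $1$
customer is alone in the waiting room, with a spare of class $2$, until time
$\min(t,g\log^2K)\ge(1-o(1))L_t$. During that time
$\Delta_s=p_2/(p_1+p_2)=\theta_1$. Now \eqref{eq:id} yields
\[
P(S_1>t)\ge(1-o(1))\,\theta_1L_t\,w\ge(1-o(1))\,\theta_1\,w\log\frac1w .
\]
The matching upper bound is \eqref{eq:log}.
\end{proof}

\begin{lemma}\label{lem:block}
Inequality \eqref{eq:block} holds for every sequence of nonempty blocks
separated by the pauses \eqref{eq:pause}.
\end{lemma}

\begin{proof}
Let $b''\ge0$ be the last block that begins by time $t$. It is determined by the
input. On the event in \eqref{eq:block}, consider the busy period containing the
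first customer of block $0$, and let $b'\le0$ be the block in which it started.
Put $V=M_{b'}+\dots+M_{b''}$.

If $V\le t/2$, there are at most $t/2$ ticks in $(0,t]$. By \eqref{eq:ch}, this
has probability at most $e^{-(1-\Phi(1/2))t}$.

If $V>t/2$, then $b'<b''$, since $b'=b''=0$ would imply $\mathcal E_t$. The
pauses after blocks $b',\dots,b''-1$ lie inside the busy period. Their total
length $G$ satisfies
\[
G\ge(1+g)(V-M_{b''})+gM_{b''}\ge gV>gt/2 .
\]
Every tick in these pauses removes a customer of blocks $b',\dots,b''-1$, so the
pauses contain at most $G/(1+g)$ ticks. For each fixed $b'$, this has probability
at most $e^{-\gamma'G}$ with $\gamma'=1-\Phi(1/(1+g))>0$. The values of $G$ for
different $b'$ are at least $1$ apart. Summing over $b'$ gives at most
$e^{-\gamma'gt/2}/(1-e^{-\gamma'})$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:block} does not involve the policy, so the input of part (a) also
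gives $P(W_1>t)\le Ae^{-\gamma t}$ under WFQ. Under GPS, class $1$ is served at
rate $\phi=p_1/(p_1+p_2)$ while class $2$ is present. Requiring no class $1$
completion and at most $K/2$ class $2$ completions gives
$P(S_1>t)\ge\frac12e^{-\phi t}P(K\ge4t)$. If $K$ has a power tail and
$\phi<\gamma$, the GPS and WFQ tails thus have different exponential decay rates.
\end{remark}

We close with two consequences of Theorems~\ref{th:one} and \ref{th:log}. The
second uses the bound $w\log(1/w)\le1/e$.

\begin{corollary}
The following statements hold for every input.
\begin{itemize}
\item For a single class under PS and ROS, and every nondecreasing function
$f\ge0$ with $f(0)=0$,
\[
c(\rho)\,Ef(S)\le Ef(W)\le Ef(S).
\]
\item For MPS$(\bar\alpha)$ and MROS$(\bar\alpha)$, we have
$\log P(S_i^+>t)\sim\log P(W_i^+>t)$ as $t\to\infty$, and
\[
0\le P(S_i^+>t)-P(W_i^+>t)\le\theta_i/e,\qquad t\ge0 .
\]
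The constant $\theta_i/e$ is the best possible if $\alpha_i\in\{1,\infty\}$. It
equals $1/(2e)$ for PS and ROS, and $1/e$ for GPS and WFQ.
\end{itemize}
\end{corollary}

\section{Discussion}\label{sec:disc}

Under Poisson arrivals, the equivalence \eqref{eq:AB} takes the same form for
any number of classes. Under general stationary arrivals the number of classes
is decisive. With one class, a long PS sojourn can be charged to the waiting
times of the customers who arrive behind it, and the equivalence survives up to
a constant. With two classes, those customers may all belong to the other class.
What remains for every MPS and MROS pair is the logarithmic comparison
\eqref{eq:log} for customers who find the server busy.

Several questions are left open. We have determined $c(\rho)$ only on the
logarithmic scale and only in light traffic, and we do not know whether
$c(\rho)\to1$ as $\rho\to1$. Theorem~\ref{th:one} does not cover limited
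processor sharing, where $N=1$ and $\alpha_1<\infty$. For $1<\alpha_i<\infty$ the
bound \eqref{eq:log} holds, but we have not identified the best one.

\end{document}
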